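# Polynomial acceleration of the fast Poisson splitting for singular Neumann problems in random porous media

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Neumann problem in a porous medium, preconditioned by the periodic Laplacian $B$ of the whole sample, is a subproper splitting of a highly singular matrix $A$. We analyse it on a grid of side $N$ in dimension $d\ge2$. The conductances are independent and identically distributed, either zero or bounded away from zero, and nonzero with any probability $0<p<1$ other than the percolation threshold. We prove that $\kappa(B^+A)$ has exact order $\log^2N$ with high probability, and that the expected proportion of eigenvalues in $(0,\nu]$ is $\exp(-\Theta(\nu^{-1/2}))$ for $CN^{-2}\le\nu\le c$. For an applied field chosen independently of the medium, convergence is nevertheless independent of $N$. After $k\le N^2$ steps, the mean square error is $O(\exp(-ck^{1/3}))$ without acceleration and $O(\exp(-ck^{1/2}))$ with Chebyshev or conjugate gradient acceleration. The exponent $1/3$ is sharp. If the conductances have a density bounded below on some interval, no polynomial scheme improves on the exponent $1/2$ for large $N$.

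*Keywords:* Iterative methods for singular systems, subproper splittings, FFT preconditioning, percolation, Lifshitz tails.

## 1. Introduction and notation

Let $\nabla$ be the edge–vertex incidence matrix of the periodic grid $(\mathbb Z/N\mathbb Z)^d$, $d\ge2$, which has $n=N^d$ vertices. Give the edges independent, identically distributed conductances $a_e$ with

$$\mathbb P(a_e=0)=1-p,\qquad \mathbb P(\alpha\le a_e\le1)=p,\qquad \alpha>0,\quad 0<p<1 .\tag{1.1}$$

With $a=\operatorname{diag}(a_e)$, put

$$A=\nabla^Ta\nabla,\qquad B=\nabla^T\nabla .\tag{1.2}$$

An edge is *open* if $a_e>0$ and *closed* otherwise. The components of the graph of open edges are the *clusters*. The null space of $B$ consists of the constants, and that of $A$ of the functions constant on every cluster. Thus $B$ defines a subproper splitting of $A$, and $B^+$ is applied by FFT in $O(n\log n)$ operations.

We study the polynomially accelerated schemes of Notay [14] for a consistent system $Ax=b$. If $x$ is any solution, their errors satisfy

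$$|x_k-x|_A=|q_k(B^+A)(x_0-x)|_A,\qquad \deg q_k\le k,\quad q_k(0)=1 .\tag{1.3}$$

Of particular interest is the right-hand side produced by an applied field $g$ on the edges,

$$b=\nabla^Tag,\qquad x_0=0 .\tag{1.4}$$

For a constant field this is the cell problem of homogenization.

It is shown in [14] that convergence depends only on the nonzero spectrum of $B^+A$. That spectrum remains to be found in each application, and the splitting (1.2) is a widely used one. It underlies the method of fictitious components [3], the FFT scheme of Moulinec and Suquet [12], and its conjugate gradient version [20]. The available theory bounds $\kappa(B^+A)$ when functions on the solid extend into the pores with a controlled increase of energy, as they do for a fixed Lipschitz geometry [3,5,17]. A random medium has no such uniform bound, since every local pattern occurs in a large enough sample.

On the physical side, the spectrum of $B^+A$ is the set of resonances of the medium, and it carries the spectral representation of the effective conductivity [6]. A Lifshitz tail at its lower end, caused by rare hairpin-shaped clusters, was put forward on heuristic and numerical grounds; see Jonckheere and Luck [9]. We know of no proof. The rigorous results of [10,13] concern $A$ itself, whose density of states is polynomial near $0$ above the threshold. Weighted energy estimates on the infinite cluster, with larger powers of the weights than ours, are due to Armstrong and Dario [2]. Gu [8] builds on them an iterative method of a different kind, which requires regularized solves with $A$.

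Here we determine the behaviour of (1.2) for every $p\ne p_c$, where $p_c$ is the threshold of bond percolation on $\mathbb Z^d$. Section 2 recalls what is needed from percolation theory. Section 3 establishes the order of the condition number and the Lifshitz tail. Section 4 derives convergence rates that do not depend on $N$ for right-hand sides (1.4). Section 5 proves a nearly matching lower bound for all polynomial schemes, under a density assumption on the conductances. Section 6 discusses the results and their limits.

### Notation

Throughout, (1.1) holds, $p\neq p_c$, and $N$ is sufficiently large. The letters $c,C$ denote positive constants that depend only on $d$ and the law of $a_e$, and may change from line to line.

We write $\|\cdot\|$ for the Euclidean norm, $|u|_A^2=(u,Au)$, and $X^+$, $N(X)$, $R(X)$ for the Moore–Penrose inverse, null space and range of $X$. For a field $f$ on the edges and a set $Y$ of vertices, $\|f\|_Y$ is the norm of $f$ on the edges with both ends in $Y$.

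The extreme positive eigenvalues of $B^+A$ are $\nu_{\min}$ and $\nu_{\max}\le1$, and $\kappa(B^+A)=\nu_{\max}/\nu_{\min}$. The number of eigenvalues in $I\subset(0,1]$ is $\mathcal N(I)$.

## 2. Results from percolation theory

Diameters are measured in the maximum norm. We use three known facts.

**(P1)** If $p<p_c$, the probability that an open path from a given vertex reaches distance $L$ decays exponentially in $L$ [7, Section 5.2].

**(P2)** Let $p>p_c$ and $\eta>0$. With probability tending to $1$ as $L\to\infty$, the open subgraph of $[-L,L]^d$ has a component joining opposite faces, and no other component of diameter at least $\eta L$ ([7, Section 7.4]; see also [15,16]).

**(P3)** Let $D\subset\mathbb Z^d$ be finite and connected, and let $Y$ be a component of its complement. Any two points of $Y$ adjacent to $D$ are joined by a chain of such points with steps of length $1$ in the maximum norm [18].

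The following coarse graining is of the type used by Antal and Pisztora [1]. Fix a large integer $M$. For $N\ge M^2$, cut each coordinate circle into $m=\lfloor N/M\rfloor$ intervals of $M$ or $M+1$ points. The products of these intervals are the *blocks*, indexed by $(\mathbb Z/m\mathbb Z)^d$. Distances between blocks are maximum-norm distances between indices. For a block or set of blocks $K$, let $K^r$ be the set of blocks within distance $r$ of $K$. We use the same symbol for the union of their vertices, while $|K|$ counts blocks.

Call an open path *long* if its diameter is at least $M/2$. For $p<p_c$, a block $i$ is *good* if $i^2$ contains no long path. For $p>p_c$, it is *good* if

* (G1) $i$ contains a long path, and
* (G2) any two long paths in $i^2$ are joined by an open path in $i^3$.

Other blocks are *bad*. The probability $\beta$ that a block is bad is arbitrarily small for large $M$. This follows from (P1), or from (P2) applied to a cube inside $i$ and to a cube between $i^2$ and $i^3$.

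A set of blocks is *linked* if it is connected by steps of length at most $8$. The maximal linked sets of bad blocks are the *defects*. The medium is *tame* if every defect has at most $m/16$ blocks. Let $\mathcal E_K$ be the event that all blocks of $K$ are bad. It depends only on the edges in $K^3$.

A set $K$ contains at least $|K|/13^d$ blocks at mutual distances at least $7$, so $\mathbb P(\mathcal E_K)\le\beta^{|K|/13^d}$. At most $(17^de)^t$ linked sets of size $t$ contain a given block. We can therefore fix $M$ so that

$$\sum_{K\ni i,\ K\text{ linked},\ |K|=t}\mathbb P(\mathcal E_K)\le e^{-t}\qquad\text{for all } i \text{ and } t\ge 1.\tag{2.1}$$

In particular, the medium is tame except with probability $Ce^{-cN}$.

## 3. Spectral analysis of the pencil

It is convenient to work on the edges. Put

$$G=a^{1/2}\nabla,\qquad \Gamma=\nabla B^+\nabla^T,\qquad T=GB^+G^T=a^{1/2}\Gamma a^{1/2}.$$

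Then $\Gamma$ is an orthogonal projector, $A=G^TG$, $R(T)=R(G)$ and $TG=GB^+A$. The matrices $T$ and $B^+A$ have the same nonzero eigenvalues, with multiplicities.

In the case (1.4), $Gx$ is the orthogonal projection of $a^{1/2}g$ on $R(G)$. Hence (1.3) becomes

$$|x_k-x|_A^2=\int_{(0,1]}q_k^2\,d\mu_g,\qquad \mu_g(I)=\|1_I(T)\,a^{1/2}g\|^2\quad(I\subset(0,1]).\tag{3.1}$$

The total mass of $\mu_g$ is at most $\|g\|^2$.

For $f\in R(G)$ we have

$$(f,T^+f)=\min\{\|\nabla v\|^2:\ Gv=f\}.\tag{3.2}$$

Indeed, $v_0=B^+G^TT^+f$ satisfies $Gv_0=f$ and $\|\nabla v_0\|^2=(f,T^+f)$, and it is $B$-orthogonal to $N(G)$. To bound the small eigenvalues we must therefore choose a good additive constant on every cluster.

**Theorem 3.1.** *If the medium is tame, then for every $u$ there is $v$ with $v-u\in N(A)$ and*

$$\|\nabla v\|^2\le C\|Gu\|^2+C\sum_{K\text{ defect}}|K|^2\,\|Gu\|_{K^8}^2 .\tag{3.3}$$

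**Proof.** First let $p<p_c$. Shift $u$ on each cluster $Y$ so that the result $v$ vanishes at one of its vertices. Summing along simple paths gives

$$\sum_{y\in Y}v(y)^2\le\alpha^{-1}(\#Y)^2\|Gu\|_Y^2 .$$

If $Y\subset i^1$ for some block $i$ that it meets, then $\#Y\le C$. Otherwise every block that $Y$ meets is bad, so $Y$ lies in one defect $K$ and $\#Y\le C|K|$. Since $\|\nabla v\|^2\le4d\|v\|^2$, (3.3) follows.

Now let $p>p_c$. To *fill* a defect $K$ means to add to the current graph all edges with both ends in $K^1$.

*Step 1: detours are local.* Let $K$ be a defect, and let $\omega$ be the open graph with some of the other defects filled. We claim that two vertices of $D=K^4$ that are joined in $\omega$ are joined by an open path in $K^8$.

The set $D$ is connected in the block lattice. On $K^7$, the graph $\omega$ coincides with the open graph. The blocks outside $D$ that share a face with it are at distance $5$ from $K$, so they are good. Call them boundary blocks.

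Take a path in $\omega$ between the two vertices, and consider a maximal subpath outside $D$. It begins and ends in boundary blocks $i$ and $i'$. If it stays in $K^6$, it is open and we keep it. Otherwise its initial part, up to the first exit from $i^1$, is a long open path in $i^2$. Likewise its final part is a long open path in $(i')^2$.

The subpath shows that $i$ and $i'$ are connected by blocks outside $D$. By tameness, $K^5$ lies in a box of at most $m-1$ blocks per side. The outer layer of this box is connected and avoids $D$, so the connection can be rerouted inside the box, which we view in $\mathbb Z^d$.

By (P3), there is a chain of boundary blocks from $i$ to $i'$ with steps of length $1$. Each contains a long path by (G1). By (G2), consecutive ones are joined within $K^8$, and the first and last are joined to the initial and final parts above. We can thus replace the subpath by an open path in $K^8$. This proves the claim.

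*Step 2: filling the defects.* Start from $v=u$ and the open graph, and treat the defects one at a time. When $K$ is treated, choose a vertex in $K^1$ on each component of the current graph that meets $K^1$. Shift $v$ on that component so that it vanishes at the chosen vertex. Then fill $K$.

A shift never changes $\nabla v$ on an edge already present. In particular $\nabla v=\nabla u$ on all open edges. By Step 1, each $y\in K^1$ is joined to the chosen vertex of its component by a simple open path in $K^8$. Such a path has at most $C|K|$ edges, so

$$v(y)^2\le C|K|\,\|Gu\|^2_{K^8}.$$

At most $C|K|$ edges are added, and they carry energy at most $C|K|^2\|Gu\|_{K^8}^2$. At the end we have a graph $\omega^*$ such that $\sum_{e\in\omega^*}(\nabla v)_e^2$ is bounded by the right side of (3.3).

*Step 3: the remaining edges.* Choose a vertex $z_i$ in each block $i$, lying on a long path in $i$ if $i$ is good. If $i,j$ are at distance $1$, then $z_i$ and $z_j$ are joined in $\omega^*$ within $i^3$. This follows from (G2) if both are good, and from the filling otherwise. So all the $z_i$ lie in one component of $\omega^*$.

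Call a component of $\omega^*$ small if it lies in $i^1$ for some block $i$ that it meets. The component of the $z_i$ is not small. Shift $v$ on each small component so that one of its vertices, in block $j$ say, has the value $v(z_j)$.

Suppose that $y$ lies in block $i$ and in no small component. Follow a path of $\omega^*$ from $y$ until it leaves $i^1$. If the path meets a filled block $j$, then $y$ is joined to $z_j$ within $i^2$. If not, the path is open and long, $i$ is good, and (G2) joins $y$ to $z_i$ within $i^3$.

In every case, $v(y)-v(z_i)$ is a sum of boundedly many terms $\pm(\nabla v)_e$, with $e\in\omega^*$ at bounded distance from $y$. The same holds for $v(z_i)-v(z_j)$ when $i,j$ are neighbours. Hence $\|\nabla v\|^2\le C\sum_{e\in\omega^*}(\nabla v)_e^2$. □

By (3.2) and (3.3), a field composed of low eigenvectors carries a substantial part of its energy near large defects. These are rare. However, $T$ is nonlocal, and the response to an applied field might concentrate on them. We rule this out by resampling one defect at a time.

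**Theorem 3.2.** *Let $g$ be any field that does not depend on the medium. For $N^{-2}\le\nu\le1$,*

$$\mathbb E\,\mu_g((0,\nu])\le Ce^{-c/\sqrt\nu}\,\|g\|^2 .\tag{3.4}$$

**Proof.** We may assume that $\nu$ is below a small constant. Media that are not tame contribute at most $Ce^{-cN}\|g\|^2$, which is admissible.

Fix a smooth function $\varphi_1:\mathbb R\to[0,1]$, supported in $[1/4,2]$ and equal to $1$ on $[1/2,1]$. For $0<s\le\nu$ put

$$\varphi(\lambda)=\varphi_1(\lambda/s),\qquad w=a^{1/2}g,\qquad f=\varphi(T)w .$$

Then $\mu_g([s/2,s])\le\|f\|^2$, $f\in R(G)$, and $(f,T^+f)\ge\|f\|^2/(2s)$.

In a tame medium we bound $(f,T^+f)$ by (3.2) and (3.3). An edge lies in $K^8$ for at most $17^d$ defects $K$. So the first term of (3.3) and the defects with $|K|<c/\sqrt s$ contribute at most $\|f\|^2/(4s)$ in total. It follows that

$$\|f\|^2\le Cs\sum_{K\text{ linked},\ |K|\ge c/\sqrt s}|K|^2\,1_{\mathcal E_K}\,\|f\|^2_{K^8}.\tag{3.5}$$

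Fix a linked set $K$. Obtain $a'$ from $a$ by replacing the conductances in $K^8$ by independent copies, and define $T',w',f'$ accordingly. Then $a'$ has the same law as $a$ and is independent of $\mathcal E_K$.

The diagonal matrix $\theta=a^{1/2}-(a')^{1/2}$ is supported in $K^8$, its entries have modulus at most $1$, and

$$T-T'=\theta\,\Gamma(a')^{1/2}+a^{1/2}\Gamma\theta .$$

Hence $\|w-w'\|\le\|g\|_{K^8}$ and, for every complex field $h$,

$$\|(T-T')h\|\le\|\Gamma(a')^{1/2}h\|_{K^8}+\|h\|_{K^8}.$$

Write $\varphi(\lambda)=\int\hat\varphi(t)e^{\mathrm it\lambda}dt$, so that $\int|t\hat\varphi(t)|\,dt=C/s$. We use Duhamel's formula

$$e^{\mathrm itT}-e^{\mathrm itT'}=\mathrm i\int_0^te^{\mathrm i(t-\tau)T}(T-T')e^{\mathrm i\tau T'}d\tau .$$

With $h_\tau=e^{\mathrm i\tau T'}w'$, it gives

$$\|f\|_{K^8}\le\|f'\|_{K^8}+\|g\|_{K^8}+\frac Cs\int\Big(\|\Gamma(a')^{1/2}h_\tau\|_{K^8}+\|h_\tau\|_{K^8}\Big)\rho(d\tau),$$

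where $\rho$ is a probability measure that depends only on $\varphi$. By the Cauchy–Schwarz inequality,

$$\|f\|^2_{K^8}\le\frac C{s^2}\sum_{e\in K^8}U_e(a'),$$

$$U_e(a')=(f'_e)^2+g_e^2+\int\Big(|(\Gamma(a')^{1/2}h_\tau)_e|^2+|(h_\tau)_e|^2\Big)\rho(d\tau).$$

The functions $U_e$ do not depend on $K$, and $\sum_eU_e\le4\|g\|^2$. Independence now yields

$$\mathbb E\big[1_{\mathcal E_K}\|f\|_{K^8}^2\big]\le Cs^{-2}\,\mathbb P(\mathcal E_K)\sum_{e\in K^8}\mathbb E\,U_e(a).$$

Insert this in (3.5), sum first over the sets $K$ with $e\in K^8$, and use (2.1). We obtain

$$\mathbb E\big[1_{\rm tame}\|f\|^2\big]\le\frac Cs\sum_{t\ge c/\sqrt s}t^2e^{-t}\,\|g\|^2\le Ce^{-c/\sqrt s}\|g\|^2 .$$

Summing over $s=\nu,\nu/2,\nu/4,\dots$ proves (3.4). □

The lower bounds in the next theorem use the hairpins of [9].

**Theorem 3.3.** *(1) For $CN^{-2}\le\nu\le1$,*

$$e^{-C/\sqrt\nu}\le\frac1n\,\mathbb E\,\mathcal N((0,\nu])\le Ce^{-c/\sqrt\nu}.\tag{3.6}$$

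*(2) With probability at least $1-2/N$,*

$$c\log^2N\le\kappa(B^+A)\le C\log^2N .\tag{3.7}$$

**Proof.** The range of $T$ is supported on the open edges. Summing $\mu_g(I)$ over the $dn$ coordinate vectors $g$ therefore gives at least $\alpha\mathcal N(I)$. The upper bound in (3.6) follows from Theorem 3.2.

A *hairpin* of length $\ell\le N/2$ is a translate of the following pattern. Its vertices are $(t,0,0,\dots,0)$ and $(t,1,0,\dots,0)$ for $0\le t\le\ell$. The $2\ell$ edges along these two rows are open, and so is the edge joining the rows at $t=0$. All other edges that meet these vertices are closed.

A hairpin occurs at a given position with probability at least $e^{-C\ell}$. There are at least $cn/\ell$ positions that involve disjoint sets of edges. Let $Z$ be the number of these positions at which a hairpin occurs.

For one hairpin, let $u$ equal $-t$ on the first row, $t$ on the second, and $0$ elsewhere. Then $\|Gu\|^2\le2\ell$. Any $v$ with $Gv=Gu$ differs by $2t$ across the rows, so these crossing edges alone carry energy at least $4\ell^3/3$. Distinct hairpins involve disjoint edges. By (3.2), we thus have

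$$(f,T^+f)\ge\tfrac23\ell^2\|f\|^2$$

on a subspace of $R(G)$ of dimension $Z$. The minimax principle gives $\mathcal N((0,3/(2\ell^2)])\ge Z$. Taking $\ell=\lceil2/\sqrt\nu\rceil$ completes the proof of (1).

For (2), the upper bound in (3.6) shows that $\mathbb P(\nu_{\min}\le c/\log^2N)\le1/N$. With $\ell=\lfloor c\log N\rfloor$, each position carries a hairpin with probability at least $N^{-1/2}$, independently of the others. So $Z\ge1$, and hence $\nu_{\min}\le C/\log^2N$, except with probability $1/N$. Finally, if some edge is open, the Rayleigh quotient of the indicator of one of its ends gives $\alpha/(2d)\le\nu_{\max}\le1$. □

## 4. Polynomially accelerated iterative methods

The *unaccelerated method* has $q_k(\nu)=(1-\nu)^k$. The *Chebyshev method* for an interval $[\nu_0,1]$ has a polynomial with zeros in that interval and

$$|q_k|\le1\ \text{ on }[0,1],\qquad |q_k|\le2e^{-2k\sqrt{\nu_0}}\ \text{ on }[\nu_0,1].\tag{4.1}$$

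The *conjugate gradient method* minimizes (1.3) over all admissible polynomials. See [14, Section 5] for these schemes in the singular case.

**Theorem 4.1.** *(1) With probability at least $1-2/N$, the conjugate gradient method satisfies*

$$|x_k-x|_A\le2e^{-ck/\log N}|x_0-x|_A$$

*for all $k$, all $x_0$ and all $b\in R(A)$.*

*(2) Assume (1.4), with $g$ not depending on the medium, and let $2\le k\le N^2$. The conjugate gradient method and the Chebyshev method for $[1/k,1]$ satisfy*

$$\mathbb E\,|x_k-x|_A^2\le Ce^{-c\sqrt k}\,\|g\|^2 .\tag{4.2}$$

*(3) Under the assumptions of (2), the unaccelerated method satisfies*

$$\mathbb E\,|x_k-x|_A^2\le Ce^{-ck^{1/3}}\|g\|^2 .$$

*If $g$ is a standard Gaussian field independent of the medium, it also satisfies*

$$\mathbb E\,|x_k-x|_A^2\ge ne^{-Ck^{1/3}} .$$

**Proof.** Part (1) follows from (4.1) with $\nu_0=c/\log^2N$ and the bound on $\nu_{\min}$ in the proof of Theorem 3.3.

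For (2), take $\nu_0=1/k$. By (3.1) and (4.1), the squared error is at most

$$\mu_g((0,1/k])+4e^{-4\sqrt k}\|g\|^2,$$

and Theorem 3.2 applies.

For the upper bound in (3), split the integral (3.1) in the same way at $k^{-2/3}$. For the lower bound put $\nu=k^{-2/3}/2$. The mean square error is at least $\alpha(1-\nu)^{2k}\,\mathbb E\,\mathcal N((0,\nu])$, and (3.6) applies. □

The same rate holds when the pores conduct weakly. The classical bound for that problem is $2e^{-2k\sqrt\delta}$, where $\delta$ is the conductance of the pores, and it degenerates as $\delta\to0$.

**Corollary 4.2.** *Let $0<\delta<1$, and replace $a$ by $\delta I+(1-\delta)a$ in (1.2) and (1.4). Let $g$ not depend on the medium and satisfy $\nabla^Tg=0$, as a constant field does. For $2\le k\le N^2$, the conjugate gradient method satisfies (4.2) in the energy norm of the new matrix, with constants independent of $\delta$.*

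**Proof.** The new matrix is $\delta B+(1-\delta)A$, and the new right-hand side is $(1-\delta)\nabla^Tag$. Expand in $B$-orthonormal eigenvectors of $B^+A$. A polynomial $\tilde q$ gives the squared error

$$\int_{(0,1]}\tilde q\big(\delta+(1-\delta)\nu\big)^2\,\frac{(1-\delta)^2\nu}{\delta+(1-\delta)\nu}\,d\mu_g(\nu),$$

and the fraction is at most $1$. Let $q_k$ be the Chebyshev polynomial for $[1/k,1]$, and define $\tilde q$ by

$$\tilde q\big(\delta+(1-\delta)\nu\big)=q_k(\nu)\big/q_k\big(-\delta/(1-\delta)\big).$$

Then $\tilde q(0)=1$. The denominator is at least $1$ because the zeros of $q_k$ are positive. The integral is therefore at most $\int q_k^2\,d\mu_g$, which was bounded in the proof of (4.2). □

## 5. A lower bound for all polynomial schemes

The tail estimate (3.6) does not by itself limit the conjugate gradient method, which can annihilate isolated eigenvalues. We must show that the small eigenvalues are also well spread. In this section we assume:

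**(D)** On some interval of positive length, the law of $a_e$ dominates a positive multiple of Lebesgue measure.

We first give an inequality of Remez type.

**Lemma 5.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\nu>0$, let $J\ge1$ be an integer, and let $J\sqrt\eta\le c_0$. Let $q$ be a polynomial of degree at most $k$. Suppose that on each band $[y,2y]$, with $y=2^j\nu$ and $0\le j<J$, we have $|q|\le1$ outside a set of measure $\eta y$. Then $|q(0)|\le\exp(C_0k2^{-J/2})$.*

**Proof.** Scale so that $2^J\nu=1$. In this proof all constants are absolute. Put

$$m_j=k^{-1}\max_{[0,2^{-j}]}\log^+|q|,\qquad \Phi=\max_{0\le j\le J+1}2^{j/2}m_j .$$

Since $|q|\le1$ on a subset of $[0,1]$ of measure at least $1/4$, the Remez inequality [4, Section 5.1] gives $m_1\le m_0\le C$.

Let $y=2^{-j}$ with $1\le j\le J$, and let $0\le z\le y/2$. At $z$, the Green function of the complement of $[y,1]$ with pole at infinity is at most $C\sqrt y$. The harmonic measure $\omega_z$ of $[y,1]$ has density

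$$\frac{\sqrt{(y-z)(1-z)}}{\pi(\lambda-z)\sqrt{(\lambda-y)(1-\lambda)}}\le\frac{C\sqrt y}{\lambda\sqrt{(\lambda-y)(1-\lambda)}} .$$

Hence, for $0\le i<j$, the exceptional part of $[2^{-i-1},2^{-i}]$ has harmonic measure at most $C\sqrt\eta\,2^{-(j-i)/2}$. By subharmonicity,

$$\log|q(z)|\le Ck\sqrt y+\int\log^+|q|\,d\omega_z .$$

It follows that

$$m_{j+1}\le C2^{-j/2}+C\sqrt\eta\sum_{i<j}2^{-(j-i)/2}m_i\le C2^{-j/2}\big(1+J\sqrt\eta\,\Phi\big).$$

Thus $\Phi\le C+Cc_0\Phi$, and $\Phi\le2C$ if $c_0$ is small. Finally, $\log|q(0)|\le km_{J+1}$. □

We shall also use Boole's identity [4, Section 5.6]: for a positive measure $\xi$ with finite support and for $y>0$,

$$\Big|\Big\{\lambda\in\mathbb R:\ \Big|\int\frac{d\xi(E)}{E-\lambda}\Big|>y\Big\}\Big|=\frac{2\,\xi(\mathbb R)}y .\tag{5.1}$$

**Theorem 5.2.** *Assume (D) and (1.4), with $g$ a standard Gaussian field independent of the medium. Let $k\ge C$ and $\sqrt k\,(\log k)^{3d}\le\log N$. With probability at least $1-1/N$, every polynomial $q_k$ of degree at most $k$ with $q_k(0)=1$ gives*

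$$|x_k-x|_A^2\ge n\exp\big(-\sqrt k\,(\log k)^{3d}\big).\tag{5.2}$$

*The polynomial may depend on $a$ and $g$, so this includes the conjugate gradient method.*

**Proof.** Let $r=\lceil\log^3k\rceil$, and fix $t_0<t_1$ in the interior of the interval in (D). We regard $B^+A$ as a self-adjoint operator on the vectors of mean zero, with the inner product $(u,v)_B=(u,Bv)$.

*Step 1: an approximate eigenvector.* For $r\le\ell\le C\sqrt k$ let

$$P=\{1,\dots,\ell\}\times\{1,\dots,r+2\}^{d-1}.$$

Call the edges in the first coordinate direction with both ends in $P$ the *rod edges*. Give them conductances $t+\epsilon_e$, where $t_0\le t\le t_1$, $0\le\epsilon_e\le k^{-2}$, and $\epsilon_e=0$ on one specified rod edge. Close all other edges that meet $P$. The remaining conductances are arbitrary. Denote the resulting matrix by $A_t$, and put $S_t=B^+A_t$.

Split $B=\Delta_1+\Delta_\perp$ into the Laplacians in the first direction and in the others. Put $\sigma=4(d-1)$ and $\gamma_\ell=4\sin^2(\pi/(2\ell))$. Define

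$$\psi(y_1)=\cos\frac{\pi(y_1-1/2)}\ell\ \text{ on }\{1,\dots,\ell\},\qquad z=(-1)^{y_2+\dots+y_d}\ \text{ on }\{2,\dots,r+1\}^{d-1},$$

both extended by zero. The vector $v=\psi\otimes\Delta_\perp z$ is supported in $P$, has mean zero, and satisfies $|v|_B^2\ge c\ell r^{d-1}$.

If $\epsilon=0$, then $A_tv=t\gamma_\ell v$, because $\psi$ is a Neumann eigenvector of each rod. Moreover,

$$(B-\sigma)v=\Delta_\perp\zeta,\qquad \zeta=\Delta_1\psi\otimes z+\psi\otimes(\Delta_\perp-\sigma)z .$$

We have $\|\Delta_1\psi\|\le C$, and $(\Delta_\perp-\sigma)z$ is bounded and supported on $Cr^{d-2}$ points. Since $\ell\ge r$, this gives $\|\zeta\|^2\le C\ell r^{d-2}$. As $\Delta_\perp$ commutes with $B$ and $0\le\Delta_\perp\le B$, we also have $|B^+\Delta_\perp\zeta|_B^2\le\sigma\|\zeta\|^2$.

Put $\lambda_t=t\gamma_\ell/\sigma$. For $\epsilon=0$ we have $(S_t-\lambda_t)v=-\lambda_tB^+\Delta_\perp\zeta$. A nonzero $\epsilon$ changes $S_t$ by at most $k^{-2}$ in norm, while $\lambda_t\ge c/k$. After normalizing $|v|_B=1$, we conclude that

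$$h_t=(S_t-\lambda_t)v\quad\text{satisfies}\quad|h_t|_B^2\le C\lambda_t^2/r .\tag{5.3}$$

*Step 2: eigenvalues sweep most of a window.* Let $W=W_\ell$ be the middle third of $[\lambda_{t_0},\lambda_{t_1}]$. Let $X$ be the set of $\lambda\in W$ that are eigenvalues of $S_t$ for some $t\in[t_0,t_1]$. We claim that

$$|W\setminus X|\le C|W|/r ,\tag{5.4}$$

whatever $\epsilon$ and the conductances away from $P$ may be.

For $\lambda\in W\setminus X$, the function $F_t(\lambda)=(v,(S_t-\lambda)^{-1}v)_B$ is smooth in $t$. It is nonincreasing in $t$, because $A_t$ is nondecreasing. On the other hand,

$$(\lambda_t-\lambda)^2F_t(\lambda)=(\lambda_t-\lambda)-(v,h_t)_B+(h_t,(S_t-\lambda)^{-1}h_t)_B .$$

Take $t=t_0$ or $t=t_1$. The first term on the right has modulus at least $|W|$. By (5.3), the second has modulus at most $|W|/4$ for large $k$. By (5.1) and (5.3), the third has modulus at most $|W|/2$ outside a set of measure $C|W|/r$.

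Outside these two exceptional sets, we would have $F_{t_0}(\lambda)<0<F_{t_1}(\lambda)$, contradicting monotonicity. This proves (5.4).

*Step 3: spectral averaging.* We average over the conductances, in the manner of Wegner [19]. For an interval $I\subset W$ and any medium, let

$$Z_I=\sum_{j:\ E_j\in I}\ \sum_{e\text{ rod edge}}(\nabla u_j)_e^2,$$

where the $u_j$ are $B$-orthonormal eigenvectors of $B^+A$ with eigenvalues $E_j$. The sum of $Z_I$ over all $n$ translates of $P$ is at most $\#P\cdot\mathcal N(I)$. By translation invariance,

$$\mathbb E\,\mathcal N(I)\ge(n/\#P)\,\mathbb E\,Z_I .$$

Along the affine family $S_t$, the eigenpairs can be labelled analytically, and $E_j'(t)=\sum_{e\text{ rod edge}}(\nabla u_j)_e^2$. Therefore

$$\int_{t_0}^{t_1}Z_I\,dt=\sum_j\big|I\cap E_j([t_0,t_1])\big|\ge|I\cap X| .$$

At most $C\sqrt k\,r^{d-1}$ edges meet $P$. Restrict the expectation of $Z_I$ to the configurations of Step 1, and change variables from the rod conductances to $(t,\epsilon)$, which has Jacobian $1$. By (D) and $p<1$,

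$$\mathbb E\,\mathcal N(I)\ge ne^{-\Lambda}\,\mathbb E\,|I\cap X|,\qquad\Lambda=C\sqrt k\,r^{d-1}\log k .\tag{5.5}$$

In the last expectation, $\epsilon$ is uniformly distributed and the conductances away from $P$ have their original law.

*Step 4: most short intervals carry mass.* Since $\gamma_{\ell+1}/\gamma_\ell\to1$, there is $c_1>0$ with the following property. Every interval $[y,(1+c_1)y]$ with $1/(2k)\le y\le c_1r^{-2}$ lies in a window $W_\ell$ with $r\le\ell\le C\sqrt k$ and $|W_\ell|\le Cy$.

Choose $J$ so that $\nu=2^{-J}c_1r^{-2}$ lies in $(1/(2k),1/k]$. Divide $[\nu,2^J\nu]$ into cells of length $\delta=\nu/k^3$. Call a cell $I$ *rich* if $\mathbb E\,\mathcal N(I)\ge ne^{-\Lambda}\delta/2$.

By (5.5), a cell $I\subset W_\ell$ that is not rich has $\mathbb E\,|I\setminus X|>\delta/2$. Each band $[2^j\nu,2^{j+1}\nu]$ is a union of boundedly many runs of cells, each run lying in one window. By (5.4), the cells that are not rich therefore fill a fraction at most $C/r$ of each band.

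The assumption on $k$ ensures that a rich cell has $\mathbb E\,\mathcal N(I)\ge ne^{-2\Lambda}\ge n^{3/4}$. Changing one conductance is a rank one change of $A$, so it changes $\mathcal N(I)$ by at most $2$. By the bounded differences inequality [11], $\mathcal N(I)$ is at least half its mean, except with probability $e^{-c\sqrt n}$.

Given the medium, $\mu_g(I)$ stochastically dominates $\alpha$ times a chi-square variable with $\mathcal N(I)$ degrees of freedom. There are at most $2k^4$ cells. Hence, with probability at least $1-1/N$,

$$\mu_g(I)\ge\tfrac14\alpha ne^{-2\Lambda}\qquad\text{for every rich cell }I .\tag{5.6}$$

*Step 5: conclusion.* Assume (5.6). Given $q_k$, define $Q>0$ by

$$\int q_k^2\,d\mu_g=\tfrac14\alpha ne^{-2\Lambda}Q^2 .$$

(The integral is positive, as there are more than $2k$ rich cells.) Every rich cell contains a point where $|q_k|\le Q$.

Let $\lambda$ lie in a rich cell, at distance at least $2k\delta$ from every zero of $q_k$. Comparing the linear factors at $\lambda$ and at that point gives

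$$|q_k(\lambda)|\le(1-1/(2k))^{-k}Q\le2Q .$$

The points closer than $2k\delta$ to a zero have total measure at most $4\nu/k$. So $q_k/(2Q)$ satisfies the hypothesis of Lemma 5.1 with $\eta=C/r$, since $J\sqrt\eta\le C/\sqrt{\log k}$. We obtain

$$1=|q_k(0)|\le2Q\exp(C\sqrt k\,r).$$

By (3.1), $|x_k-x|_A^2\ge n\exp(-C\sqrt k\,(\log k)^{3d-2})$. This implies (5.2) for large $k$. □

## 6. Concluding remarks

For the splitting (1.2) with $p\ne p_c$, the condition number introduced in [14] grows like $\log^2N$. Conjugate gradients then reach relative accuracy $\varepsilon$ in $O(\log N\log(1/\varepsilon))$ steps for every consistent right-hand side, with high probability.

For a field applied independently of the medium, the dependence on $N$ disappears. Let $\varepsilon$ now bound the root mean square error relative to $\|g\|$, and let $N$ be large in terms of $\varepsilon$. The unaccelerated method needs $O(\log^3(1/\varepsilon))$ steps, and this order is attained for Gaussian fields. The accelerated methods need $O(\log^2(1/\varepsilon))$ steps. Under (D), the latter count is optimal among polynomial schemes up to a power of $\log\log(1/\varepsilon)$. The Chebyshev method attains it with the interval $[1/k,1]$, so no estimate of $\nu_{\min}$ is needed.

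As an illustration, take the five-point scheme with conductances $0$ and $1$, for which $p_c=1/2$. Then $B-A$ is the matrix of the complementary medium, and Theorem 3.3 applies to it as well. For every $p\in(0,1)$ with $p\ne1/2$, with probability tending to $1$,

$$\sigma(B^+A)\subset\{0\}\cup\big[\,c/\log^2N,\ 1-c/\log^2N\,\big]\cup\{1\},$$

and both gaps have exactly this order.

We have not treated $p=p_c$, the dependence of the constants on $p$, or rounding errors. Theorem 5.2 uses (D) to move eigenvalues continuously. For conductances that take only the values $0$ and $1$, the results of Sections 3 and 4 hold, but we have not proved that the exponent $1/2$ in (4.2) is optimal.
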